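# A Quasi-Polynomial Bound on Pivot Steps without Access to the Coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show that there is a deterministic pivot rule which solves every feasible linear program with $n$ constraints and $d$ nonnegative variables in

$$O\big(n\,d^{\,5+\log d}\log(n+d)\big)$$

pivot steps, although it learns only which constraints form, and which violate, the bases it visits. For simple $d$-polytopes with $n$ facets and generic objectives, a rule of the same kind finds a monotone path of length $n^{\log d+O(1)}$. This is the Kalai–Kleitman diameter bound, up to a polynomial factor. The rules use their history, and we do not limit the time they spend on selecting a pivot. Thus our bounds count pivot steps, not running time.

The proof applies to every family of LP-type problems with few combinatorial types, such as smallest enclosing balls and ellipsoids. For such families the number of steps becomes polynomial in two cases: when the algorithm may test arbitrary candidate bases, and when the problem is a unique sink orientation of a grid. The second case covers nondegenerate P-matrix linear complementarity problems and discounted turn-based stochastic games without ties.

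KEYWORDS: linear programming, LP-type problems, pivot rules, unique sink orientations, query complexity.

## 1 Introduction

Many pivot rules for linear programming never look at a number. They are told which pivots would improve the current basis, and they choose among them by an index, a coin, or a record of earlier steps. Bland's rule, Zadeh's least-entered rule and the random-edge rule are of this kind. So are the subexponential rules of Kalai [Kal] and of Matoušek, Sharir and Welzl [MSW]. We call such rules *combinatorial*.

The algorithm of [MSW] reaches its input through two primitive operations, violation tests and basis computations. For $n$ constraints in $d$ variables it makes an expected number of

$$e^{2\sqrt{d\ln(n/\sqrt d\,)}+O(\sqrt d+\ln n)}$$

pivot steps. The analysis rests on a few axioms, which define the *LP-type problems*. The authors ask what further property of linear programming might lead to a faster algorithm.

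In this paper we exhibit a property which reduces the number of primitive operations drastically: there are few linear programs. Two inputs are of the same *type* if the primitive operations cannot tell them apart. For linear programs the logarithm of the number of types is polynomial in $n$ and $d$. We prove that every family of LP-type problems with combinatorial dimension at most $\delta\ge2$ and with $N$ types admits a deterministic combinatorial pivot rule making at most

$$\delta^{\log\delta+O(1)}\,(1+\ln N)$$

steps from any initial basis. (Throughout, $\log$ has base 2.) The rule follows a single improving path and never restarts. For unique sink orientations of $d$-dimensional grids the bound improves to $O(d^2(1+\log N))$. If an algorithm may also test sets which it has not reached by pivoting, then $O((n+\delta^2)(1+\log N))$ operations suffice for any family of LP-type problems.

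Our rules select a pivot by exhaustive search through the types that are consistent with the history. This search does not touch the input, and it is not counted. We therefore obtain no improvement in running time. What the results show is that the information available to a combinatorial rule suffices for a quasi-polynomial path on every linear program. In particular, no lower bound of the form $2^{d^{\Omega(1)}}$, with $n$ polynomial in $d$, can hold for all such rules.

Let us place this among earlier results. The best upper bound we know of for a combinatorial rule is the refinement of [Kal, MSW] by Hansen and Zwick [HaZ], which is $e^{O(\sqrt d)}$ for $n=O(d)$. Exponential or subexponential lower bounds have been proved for the rules named above [AvC, Fri, FHZ1, FHZ2]. Disser, Loho, Maat and Mosis [DLMM] prove a subexponential lower bound for a whole class of memoryless rules. Paths of length $n^{\log d+O(1)}$ exist by the theorem of Kalai and Kleitman [KaK] and its monotone version [Kal], but those proofs choose the path with full knowledge of the polytope.

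In 2026 OpenAI gave a strongly polynomial algorithm for linear programming (see [LTF] for an account and an improvement). That algorithm computes with the coefficients. OpenAI also disproved the polynomial Hirsch conjecture, which excludes a polynomial bound for simplex paths in general (see [BDM]). Baligács, Disser and Mosis [BDM] show that finding the sink of an acyclic unique sink orientation of the $d$-cube takes $d^{\Omega(\log d)}$ queries. They point out that their result does not cover the orientations which come from linear programs.

We borrow three ideas. Predicting by majority and discarding the candidates that were wrong is the halving method of learning theory [Lit, Heg]; Komargodski, Naor and Yogev [KNY] applied it to total search problems with succinct oracles. Counting combinatorial types by sign patterns is the method of Goodman and Pollack [GoP]. The recursion in Section 4 is that of [KaK, Kal], phrased with a variant of the hidden dimension of [MSW].

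The new difficulty is that a pivot rule cannot ask the question it would like to ask. It has to walk there, along improving edges. Each candidate input has a short path to its optimum, but that path may use edges which almost no other candidate shares. Our main lemma shows that there is a short path along the *predicted* edges which either ends the computation or discards a substantial fraction of the candidates.

Section 2 fixes the model. Section 3 describes the rule, and Section 4 proves the main lemma. Section 5 derives the two polynomial bounds, and Section 6 gives further examples.

## 2 Notation and Basic Facts

Let $H$ be a set of $n\ge1$ *constraints*. Let $w$ map the subsets of $H$ to a linearly ordered set with least element $-\infty$. Following [MSW], $(H,w)$ is an *LP-type problem* if for all $F\subseteq G\subseteq H$ and $h\in H$:

> (*Monotonicity*) $w(F)\le w(G)$.
>
> (*Locality*) If $-\infty<w(F)=w(G)<w(G\cup\{h\})$, then $w(F)<w(F\cup\{h\})$.

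A set $B$ is a *basis* if $w(B)>-\infty$ and every proper subset of $B$ has smaller value. It is a *basis of* $G$ if in addition $B\subseteq G$ and $w(B)=w(G)$. We assume that every basis has at least $\delta_0$ and at most $\delta$ elements, where $\delta\ge1$; the choice $\delta_0=0$ is always allowed. The set of *violators* of a basis $B$ is

$$V(B)=\{h\in H:\ w(B\cup\{h\})>w(B)\}.$$

We abbreviate $G\setminus\{h\}$ by $G-h$.

**Lemma 1** *(i) If $B\subseteq G$ is a basis and $V(B)\cap G=\emptyset$, then $w(B)=w(G)$.*
*(ii) At most $\delta$ constraints $h\in G$ satisfy $w(G-h)<w(G)$.*

**Proof.** For (i), add the elements of $G$ to $B$ one at a time; by locality the value never changes. For (ii), we may assume $w(G)>-\infty$. By monotonicity, a basis of $G$ contains every such $h$. □

An *instance* is an LP-type problem together with a *pivot function*. This assigns to each basis $B$ and each $h\in V(B)$ a basis

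$$\mathrm{piv}(B,h)\subseteq B\cup\{h\}\qquad\text{with}\qquad w(\mathrm{piv}(B,h))>w(B).$$

The new basis necessarily contains $h$. In the geometric applications, $\mathrm{piv}(B,h)$ is the basis computation of [MSW], with ties broken in a fixed way: it is the first basis of $B\cup\{h\}$ in some fixed order of the subsets of $H$.

A *combinatorial pivot rule* is given an initial basis $B$ and the set $V(B)$. In each step it selects $h\in V(B)$. Then $B$ is replaced by $\mathrm{piv}(B,h)$, and the rule is told the new pair $(B,V(B))$, which we call the *outcome* of the step. Both sets are given as sets of labels in $H$. The selection may depend on all earlier steps. The process ends when $V(B)=\emptyset$, and then $B$ is a basis of $H$.

The *type* of an instance consists of its list of bases, the sets $V(B)$, and the pivot function. A deterministic rule behaves identically on instances of the same type. To count types we use the bound on sign patterns of Warren [War], in the form that allows zero signs [PoR]: $s$ real polynomials of degree at most $\Delta$ in $m$ variables have at most $(O(s\Delta))^m$ sign patterns. This gives at once:

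**Lemma 2** *Suppose that the instances of a family are specified by $m$ real numbers, and that the type is determined by the signs of $s$ fixed polynomials of degree at most $\Delta$ in these numbers. Then the number $N$ of types satisfies $\ln N=O(m\log(2s\Delta))$.* □

**Linear programs.** We use the formulation of [MSW]. There are $n$ inequalities $a_hx\ge b_h$ and the $d$ inequalities $x_i\ge0$, and they are assumed to have a common solution. The value $w(G)$ is the lexicographically smallest point satisfying $G$, or $-\infty$ if there is no smallest one. This is an LP-type problem on $n+d$ constraints with $\delta_0=\delta=d$ [MSW, Lemma 1]. The nonnegativity constraints form a basis.

A set $B$ of $d$ constraints is a basis exactly if its matrix $A_B$ is nonsingular and all columns of $A_B^{-1}$ are lexicographically positive. In that case $h\in V(B)$ exactly if $a_hA_B^{-1}b_B<b_h$. By Cramer's rule, both conditions depend only on the signs of the minors of $(A\,|\,b)$. The bases and their violators determine the pivot function. There are $n(d+1)$ free entries and $(n+d)^{O(d)}$ minors, of degree at most $d+1$. Hence

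$$\ln N=O(nd^2\log(n+d)).\tag{2.1}$$

## 3 The Pivot Rule

Fix a family of instances on $H$ with $N$ types, and choose one representative of each type. The rule maintains the set $\mathcal V$ of representatives that are consistent with everything seen so far. The representative of the input always belongs to $\mathcal V$.

The rule works in phases. At the start of a phase it forms a rooted tree, the *forecast*. Each node $\pi$ stands for a sequence of selections and outcomes beginning at the current basis. We write $(B_\pi,V_\pi)$ for the last outcome, and $\mathcal V_\pi$ for the set of instances in $\mathcal V$ on which these selections produce these outcomes.

The root is the empty sequence. It carries the current basis, its violators, and all of $\mathcal V$. A node $\pi$ has exactly one child for each $h\in V_\pi$. To obtain it, pivot on $h$ in every instance of $\mathcal V_\pi$, and take the most frequent outcome, breaking ties in a fixed way. In particular, $\mathcal V_\pi$ is never empty. Different branches of the forecast need not be consistent with a common instance.

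Call $\pi$ *terminal* if $V_\pi=\emptyset$, and *informative* if

$$|\mathcal V_\pi|\le\Big(1-\frac1{2\delta}\Big)|\mathcal V|.$$

The rule heads for the nearest such node.

```
function procedure FORECAST(B);            /* B: the initial basis
    𝒱 := representatives consistent with B and V(B);
    while V(B) ≠ ∅ do                      /* one phase
        π := first terminal or informative node of the
             forecast, in breadth-first order;
        pivot along the path from the root to π, stopping
             as soon as an outcome differs from the forecast;
        B := the basis reached;
        delete from 𝒱 the instances contradicted by an outcome;
    return B;
```

Consider a phase which is not the last. If it reaches $\pi$, then $\pi$ is informative, and $\mathcal V$ is replaced by $\mathcal V_\pi$. Otherwise an outcome occurs which was not the one chosen as most frequent, and at most half of the instances survive. In both cases $|\mathcal V|$ is multiplied by at most $1-1/(2\delta)$. So there are at most $1+2\delta\ln N$ phases.

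It remains to bound the length of a phase. Put

$$D(r,j)=2^{j+1}\binom{r+j}{j}-1 .$$

The next section proves:

**Lemma 3** *Every forecast has a terminal or informative node of depth at most $L=D(r,j)$, where $r=\min\{n,2\delta\}-\delta_0$ and $j=1+\lfloor\log\delta\rfloor$.*

Since $2^{j+1}\le4\delta$ and $\binom{r+j}{j}\le(r+1)^j$, we arrive at our main result.

**Theorem 4** *Consider a family of instances on $n$ constraints with $N$ types, in which all bases have between $\delta_0$ and $\delta$ elements. Let $r=\min\{n,2\delta\}-\delta_0$. There is a deterministic combinatorial pivot rule, depending on the family and with no bound on its selection time, which solves every instance of the family from every initial basis in at most*

$$4\delta\,(1+2\delta\ln N)\,(r+1)^{1+\log\delta}$$

*pivot steps.* □

The basis regularity axiom of [MSW] is not needed. For linear programs we have $r\le d$, and (2.1) gives:

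**Corollary 5** *There is a deterministic combinatorial pivot rule which finds the lexicographically smallest nonnegative solution of any $n$ linear inequalities in $d$ variables, if one exists, in $O(n\,d^{\,5+\log d}\log(n+d))$ pivot steps.* □

A factor $n$ is unavoidable for deterministic rules, already for $d=1$: the selected violator may always be the weakest one.

The theorem also applies to the primal simplex method. Let $P$ be a simple $d$-polytope with set of facets $H$, and take a linear objective with distinct values on the vertices. Let $w(G)$ be its maximum on the intersection of $P$ with all facets *not* in $G$, or $-\infty$ if that face is empty.

The bases are the sets $B_v$ of facets missing a vertex $v$, so $\delta_0=\delta=n-d$ and $r\le d$. A facet $h$ through $v$ violates $B_v$ exactly if the edge which leaves $h$ at $v$ is improving. Pivoting on $h$ moves along that edge. Locality holds because a vertex is optimal in a face exactly if it has no improving edge in that face.

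The type is determined by the signs of the minors of the constraint matrix, extended by the right-hand side and the objective. So $\ln N=O(nd^2\log n)$, as before. Since $(d+1)^{\log n}\le n^{1+\log d}$, we obtain:

**Corollary 6** *There is a deterministic simplex rule which sees only the labels of the facets through each visited vertex and the set of improving edges, and which reaches the optimum in $n^{\log d+O(1)}$ steps. This holds for every simple $d$-polytope with $n$ facets, every objective with distinct values on the vertices, and every starting vertex.* □

These rules need to carry only polynomially many bits from one step to the next. The path planned in a phase is determined by the earlier phases. So it suffices to store the initial pair $(B,V(B))$, the length and last outcome of each completed phase, and a step counter.

## 4 Short Paths in the Forecast

In this section we prove Lemma 3. Suppose that no node of depth at most $L$ is informative. Each such node is then consistent with more than a fraction $1-1/(2\delta)$ of $\mathcal V$. Therefore

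$$\mathcal W\cap\mathcal V_\sigma\ne\emptyset\qquad\text{whenever }\ \mathcal W\subseteq\mathcal V,\quad|\mathcal W|\ge\frac{|\mathcal V|}{2\delta},\quad\operatorname{depth}(\sigma)\le L.\tag{4.1}$$

We have to find a terminal node of depth at most $L$.

The argument of Kalai and Kleitman repeatedly picks, from a set $R$, the constraint $h$ with the largest value $w(G-h)$. The forecast has no values, and the instances may disagree about the best $h$. We will take an $h$ which is best for a fraction $1/|R|$ of them. By (4.1), this minority is large enough to control *every* short path of the forecast.

A *$G$-descendant* of a node $\pi$ is a node reached from $\pi$ by zero or more pivots on constraints of $G$. If $B_\pi\subseteq G$, then $B_\sigma\subseteq G$ for all $G$-descendants $\sigma$. Such a node $\sigma$ *solves* $G$ if $V_\sigma\cap G=\emptyset$. It *breaks* a set $\Phi$ if $\Phi\not\subseteq B_\sigma$. Put $r(G)=\min\{|G|,2\delta\}-\delta_0$. We have $D(r,0)=1$, and Pascal's identity gives

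$$2D(r,j-1)+D(r-1,j)+1\le D(r,j)\qquad\text{for }r,j\ge1.\tag{4.2}$$

**Lemma 7** *Assume (4.1). Let $\Phi\subseteq B_\pi\subseteq G$ and let $j\ge0$ be an integer with*

$$\min\{\delta,|G|\}-|\Phi|<2^j\qquad\text{and}\qquad\operatorname{depth}(\pi)+D(r(G),j)\le L.$$

*Then some $G$-descendant, at most $D(r(G),j)$ steps below $\pi$, solves $G$ or breaks $\Phi$.*

**Proof.** We use induction on $j$, and for fixed $j$ on $|G|$. Write $r=r(G)$. We may assume that $\pi$ does not solve $G$. Then $G\ne B_\pi$, so $r\ge1$.

*Case 1: $j=0$.* Since $|G|>|\Phi|$, the hypothesis gives $|\Phi|=\delta$ and $\Phi=B_\pi$. Pivot on any $h\in V_\pi\cap G$. The new basis contains $h\notin\Phi$ and has at most $\delta$ elements. So this child breaks $\Phi$.

*Case 2: $j\ge1$ and $|G|>2\delta$.* Choose $\delta+1$ constraints in $G\setminus B_\pi$. By Lemma 1(ii), in each instance one of them satisfies $w(G-h)=w(G)$. Hence one of them, $h$, satisfies this equation in a set $\mathcal W$ of at least $|\mathcal V|/(\delta+1)\ge|\mathcal V|/(2\delta)$ instances.

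Apply the induction hypothesis to $\pi$, $G-h$ and $\Phi$; note that $r(G-h)=r$. Within $D(r,j)$ steps we find a node $\sigma$ which breaks $\Phi$ or solves $G-h$. In the second case take an instance in $\mathcal W\cap\mathcal V_\sigma$. There $w(B_\sigma)=w(G-h)=w(G)$, by Lemma 1(i). So $h\notin V_\sigma$, and $\sigma$ solves $G$.

*Case 3: $j\ge1$ and $|G|\le2\delta$.* Put $D'=D(r,j-1)$. Let $U$ be the intersection of the bases $B_\sigma$ over all $G$-descendants $\sigma$ at most $D'$ steps below $\pi$. Then $U\subseteq B_\pi$. We may assume $\Phi\subseteq U$, since otherwise one of these nodes breaks $\Phi$.

If $\min\{\delta,|G|\}-|U|<2^{j-1}$, apply the induction hypothesis with $U$ and $j-1$ in place of $\Phi$ and $j$. The resulting node cannot break $U$, so it solves $G$.

Otherwise the set $R=G\setminus U$ is disjoint from $\Phi$ and satisfies $2^{j-1}\le|R|\le2\delta$. In each instance, some element of $R$ maximizes $w(G-g)$ over $g\in R$. So there are $h\in R$ and a set $\mathcal W$ of at least $|\mathcal V|/(2\delta)$ instances in which

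$$w(G-h)\ge w(G-g)\qquad\text{for all }g\in R.\tag{4.3}$$

We now construct a path in four parts. We stop as soon as it solves $G$ or breaks $\Phi$.

First, since $h\notin U$, at most $D'$ steps lead to a $G$-descendant $\sigma_1$ with $\Phi\subseteq B_{\sigma_1}\subseteq G-h$.

Second, apply the induction hypothesis to $\sigma_1$, $G-h$ and $\Phi$. Unless $\Phi$ is broken, at most $D(r-1,j)$ further steps lead to a node $\sigma_2$ which solves $G-h$.

Third, if $\sigma_2$ does not solve $G$, then $h\in V_{\sigma_2}$. Let $\sigma_3$ be the child obtained by pivoting on $h$. We claim that

$$R\subseteq B_\sigma\quad\text{for every }G\text{-descendant }\sigma\text{ of }\sigma_3\text{ of depth at most }L.\tag{4.4}$$

Indeed, by (4.1) there is an instance in $\mathcal W\cap\mathcal V_\sigma$. The whole path to $\sigma$ is a genuine sequence of pivots in this instance. So Lemma 1(i) and (4.3) give

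$$w(B_\sigma)>w(B_{\sigma_2})=w(G-h)\ge w(G-g)\qquad\text{for all }g\in R.$$

As $B_\sigma\subseteq G$, monotonicity forces $g\in B_\sigma$. This proves (4.4).

Fourth, unless $\sigma_3$ breaks $\Phi$, its basis contains $\Phi'=\Phi\cup R$. Moreover,

$$\min\{\delta,|G|\}-|\Phi'|<2^j-2^{j-1}=2^{j-1}.$$

By the induction hypothesis for $j-1$, at most $D'$ further steps lead to a node which solves $G$ or breaks $\Phi'$. By (4.4), it can break $\Phi'$ only by breaking $\Phi$.

The four parts have total length at most $2D'+D(r-1,j)+1\le D(r,j)$, by (4.2). The same inequality verifies the depth condition in each use of the induction hypothesis and of (4.4). □

Now apply Lemma 7 to the root, with $G=H$, $\Phi=\emptyset$ and $j=1+\lfloor\log\delta\rfloor$. No node breaks the empty set, and a node which solves $H$ is terminal. This proves Lemma 3. □

## 5 Two Polynomial Bounds

The factor $\delta^{\log\delta}$ in Theorem 4 comes from the distance the rule has to walk. It disappears if the bases form a grid, and also if the algorithm need not walk.

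**Grids.** Let $H$ be the disjoint union of nonempty sets $S_1,\dots,S_d$. A *vertex* is a set with exactly one element from each $S_i$. A *subgrid* is a set $G\subseteq H$ meeting every $S_i$; its *dimension* is the number of $i$ with $|G\cap S_i|>1$. Pivoting on $h\in S_i$ replaces the element of $S_i$ in the current vertex by $h$.

A *unique sink orientation* [SzW, GMR] specifies a set $V(B)\subseteq H\setminus B$ of permitted pivots at each vertex $B$. It is required that every subgrid $G$ contain exactly one vertex $B$ with $V(B)\cap G=\emptyset$, its *sink*. Directed cycles may occur.

We use the procedure of Section 3, with vertices in the role of bases and with one change: a node is now informative if $|\mathcal V_\pi|\le|\mathcal V|/2$. Every phase but the last halves $\mathcal V$, so there are at most $1+\log N$ phases.

**Lemma 8** *For unique sink orientations, every forecast has a terminal or informative node of depth at most $L=d(d+3)/2$.*

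**Proof.** Suppose that no node of depth at most $L$ is informative. Then any two such nodes are consistent with a common instance. We prove the following by induction on $|G|$:

> If $B_\pi\subseteq G$, the dimension of $G$ is at most $k$, and $\operatorname{depth}(\pi)+k(k+3)/2\le L$, then a $G$-descendant at most $k$ steps below $\pi$ solves $G$.

The lemma is the case of the root, with $G=H$ and $k=d$.

The statement is clear for $G=B_\pi$. Otherwise $k\ge1$, and we choose $h\in G\setminus B_\pi$, say $h\in S_i$. By induction, a node $\sigma_1$ at most $k$ steps below $\pi$ solves $G-h$. If $h\notin V_{\sigma_1}$, we are done.

Otherwise pivot on $h$. This leads into the subgrid $G'=(G\setminus S_i)\cup\{h\}$, of dimension at most $k-1$. Since

$$k+1+\frac{(k-1)(k+2)}2=\frac{k(k+3)}2,$$

induction gives a further descendant $\sigma_2$, of depth at most $L$, which solves $G'$. Put $Z=B_{\sigma_2}$. In every instance of $\mathcal V_{\sigma_2}$, the sink of $G$ is the sink of $G-h$ or the sink of $G'$. The former is $B_{\sigma_1}$, which has the violator $h$. So the sink of $G$ is $Z$.

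It remains to reach $Z$ by a shorter path. Start again at $\pi$. At a node $\sigma$ with $B_\sigma\subseteq G$ and $B_\sigma\ne Z$, take an instance in $\mathcal V_\sigma\cap\mathcal V_{\sigma_2}$. There $Z$ is the only sink of the subgrid $B_\sigma\cup Z$, so $V_\sigma$ contains an element of $Z$. Pivoting on it decreases $|Z\setminus B_\sigma|$ by one. After at most $k$ steps we have $B_\sigma=Z$. A common instance then shows that $V_\sigma\cap G=\emptyset$. □

**Theorem 9** *For every family of $N$ unique sink orientations of a $d$-dimensional grid there is a deterministic combinatorial pivot rule, with no bound on its selection time, which reaches the sink from every vertex along a directed path of length at most $\frac12d(d+3)(1+\log N)$.* □

**Probes.** We return to general instances, and allow one more primitive operation: testing whether a given set is a basis. It is convenient to merge the three operations. A *probe* is a pair $(B,h)$ with $|B|\le\delta$ and $h\in H$. Its answer is

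- the symbol $\bot$, if $B$ is not a basis;
- $B$, if $B$ is a basis and $h\notin V(B)$;
- $\mathrm{piv}(B,h)$, otherwise.

For linear programs a probe takes $O(d^3)$ arithmetic operations.

Here we can follow the scheme of [Heg, KNY]. What has to be supplied is a short refutation of every table of answers that shows no optimum. A cycle of pivots does not serve, since it may be exponentially long.

**Lemma 10** *Let $T$ assign an answer to every probe, not always $\bot$. Suppose that on every set of at most $(2\delta+1)^2$ probes, $T$ agrees with some instance whose bases have at most $\delta$ elements. Then there is a set $B$ with $T(B,h)=B$ for all $h\in H$.*

**Proof.** Call $B$ a *$T$-basis* if $T(B,h)\ne\bot$ for some $h$. Agreement on pairs of probes shows that for a $T$-basis $B$, every $T(B,h)$ is a $T$-basis contained in $B\cup\{h\}$. It also shows that $T(B,h)=B$ for $h\in B$. Say that a $T$-basis $B\subseteq G$ *settles* $G$ if $T(B,g)=B$ for all $g\in G$.

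Suppose the lemma fails. Let $G$ be a minimal set which contains a $T$-basis but is settled by none. Then $G$ itself is not a $T$-basis. Let $U$ be the intersection of all $T$-bases in $G$, and let $R=G\setminus U$; this set is nonempty. For each $h\in R$, minimality gives a $T$-basis $B_h$ settling $G-h$. Since $B_h$ does not settle $G$, we have $C_h:=T(B_h,h)\ne B_h$.

We first bound $|G|$. Let $g,h\in R$ be distinct, and suppose $g\notin B_h$ and $h\notin B_g$. Then $F=B_g\cup B_h$ contains neither $g$ nor $h$. Take an instance agreeing with $T$ on the probes $(B_g,f)$ and $(B_h,f)$ for $f\in F\cup\{h\}$; there are at most $2(2\delta+1)$ of them. By Lemma 1(i),

$$w(F)=w(B_h)<w(F\cup\{h\})=w(B_g)\le w(F),$$

a contradiction. So $g\in B_h$ or $h\in B_g$, for every pair. Each $B_h$ has at most $\delta-|U|$ elements in $R$. Hence $\binom{|R|}2\le|R|(\delta-|U|)$, which gives $|G|\le2\delta+1$.

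Thus a single instance agrees with $T$ on all probes $(B_h,g)$ with $h\in R$ and $g\in G$. In it, $w(B_h)=w(G-h)$ for all $h\in R$. Choose $h$ with the largest such value. Then $w(C_h)>w(G-g)$ for all $g\in R$, so $R\subseteq C_h$. Also $U\subseteq C_h$, because $C_h$ is a $T$-basis in $G$. So $G=C_h$ is a $T$-basis, a contradiction. □

Given an initial basis $B_0$, start with the set $\mathcal V$ of representatives in which $B_0$ is a basis. In each round, let $T$ give to every probe its most frequent answer in $\mathcal V$.

If there is a set of at most $(2\delta+1)^2$ probes on which no member of $\mathcal V$ agrees with $T$, make these probes. Otherwise take $B$ from Lemma 10 and make the $n$ probes $(B,h)$; if all of them return $B$, then $B$ is a basis of $H$ and we stop. In every round but the last some answer differs from $T$, and this halves $\mathcal V$. We conclude:

**Theorem 11** *For every family of instances with $n$ constraints, $N$ types and bases of size at most $\delta$, there is a deterministic algorithm which, given an initial basis, finds a basis of $H$ with at most*

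$$(1+\log N)\max\{n,(2\delta+1)^2\}$$

*probes. The computation between probes is not counted.* □

For linear programs this is $O((n+d^2)\,nd^2\log(n+d))$ probes.

## 6 Further Examples

The following are among the LP-type problems discussed in [MSW]. Each has $n$ constraints in $d$-space, where $n,d\ge2$.

> (*Smallest enclosing ball*) The constraints are points, and $\delta=d+1$.
>
> (*Distance between polytopes*) The constraints are the vertices of two polytopes, and $\delta=d+2$.
>
> (*Smallest enclosing ellipsoid*) The constraints are points, and $\delta=d(d+3)/2$. Sets which do not affinely span the space get the value $-\infty$.
>
> (*Largest ellipsoid in a polytope*) The constraints are halfspaces defining a full-dimensional polytope, and $\delta=d(d+3)/2$. Sets with unbounded intersection get the value $-\infty$.

In each case the type is determined by the statements $w(F)>-\infty$ and $w(F)<w(G)$, for sets with at most $\delta+1$ elements. A candidate solution is described by $d^{O(1)}$ real numbers. Its feasibility, and its comparison with another candidate, are expressed by $d^{O(1)}$ polynomial inequalities of degree $O(d)$. Each statement is therefore a first-order formula with a bounded number of quantifier blocks and $d^{O(1)}$ variables.

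By quantifier elimination [BPR], such a formula is equivalent to a Boolean combination of sign conditions on $2^{d^{O(1)}}$ polynomials of degree $2^{d^{O(1)}}$ in the input. There are $n^{O(d^2)}$ statements and $O(nd)$ input numbers. Lemma 2 now gives $\ln N\le d^{O(1)}n\log n$.

**Corollary 12** *Given an initial basis, each of these four problems is solved by a deterministic combinatorial pivot rule with $d^{O(\log d)}\,n\log n$ basis computations, and by a deterministic algorithm with $d^{O(1)}n^2\log n$ probes.* □

The cost of performing a basis computation is not part of this statement.

We turn to two sources of unique sink orientations.

> (*P-matrix linear complementarity*) A nondegenerate problem of order $d$ orients the $d$-cube, and the pivots are the principal pivots on negative basic variables [StW]. There are $2^{O(d^3)}$ such orientations [FGKS].
>
> (*Discounted turn-based stochastic games*) There are $d$ states and $n\ge2$ actions; Markov decision processes are the one-player case. The vertices are the positional strategies of one player, each evaluated against a best reply. A pivot switches to one improving action. We assume *no ties*: no action outside the current strategy of this player ever has reduced cost zero.

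A strategy is optimal in a subgame exactly if it has no improving action there [Sha]. All optimal strategies have the same values, so without ties there is only one. Hence the game defines a unique sink orientation.

This orientation is determined by the signs of the reduced costs, taken over all pairs of strategies. These are the signs of at most $n^{d+1}$ polynomials of degree $O(d)$ in the $O(nd)$ rewards, transition probabilities and the discount factor. So $\ln N=O(nd^2\log n)$, and Theorem 9 yields:

**Corollary 13** *There are deterministic combinatorial pivot rules, with no bound on their selection time, which solve every nondegenerate P-matrix linear complementarity problem of order $d$ in $O(d^5)$ principal pivots, and every discounted turn-based stochastic game without ties in $O(nd^4\log n)$ single improving switches. The bounds do not depend on the numbers in the input.* □

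## 7 Discussion

We have shown that the primitive operations of [MSW] reveal enough to solve every linear program with a quasi-polynomial number of pivots, or with a polynomial number of probes. Beyond the axioms, the proofs use only a count of types.

Some such hypothesis is needed for the polynomial bounds. By [BDM], no polynomial bound holds for all acyclic unique sink orientations of cubes. These orientations give LP-type problems of dimension $d$ on $2d$ constraints, in which one vertex query answers a probe. Conversely, Theorem 11 shows that a superpolynomial lower bound on the number of probes requires a family in which $\log N$ is superpolynomial.

Our rules are computable for all the examples above, since the types can be listed by the decision procedure for the real numbers. They are far from efficient, and the main question we leave open is whether a combinatorial rule can achieve the bound of Corollary 5 with polynomial time per step. An efficient version of Corollary 13 would put P-matrix linear complementarity in polynomial time.

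The second question concerns the length of the path. Theorem 4 matches the Kalai–Kleitman bound because its proof imitates their argument inside the forecast. We do not know whether a combinatorial rule can always come within a polynomial factor of the true worst-case monotone diameter of polytopes.

## References

[AvC] D. Avis and V. Chvátal, Notes on Bland's pivoting rule, *Math. Programming Study* **8** (1978) 24–34.

[BDM] J. Baligács, Y. Disser and N. Mosis, Finding the sink of an acyclic unique sink orientation takes superpolynomial time, arXiv:2612.37748 (2026).

[BPR] S. Basu, R. Pollack and M.-F. Roy, On the combinatorial and algebraic complexity of quantifier elimination, *J. ACM* **43** (1996) 1002–1045.

[DLMM] Y. Disser, G. Loho, M. Maat and N. Mosis, Lower bounds for ranking-based pivot rules, arXiv:2512.16684 (2025).

[FGKS] J. Foniok, B. Gärtner, L. Klaus and M. Sprecher, Counting unique-sink orientations, *Discrete Appl. Math.* **163** (2014) 155–164.

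[FHZ1] O. Friedmann, T. D. Hansen and U. Zwick, Subexponential lower bounds for randomized pivoting rules for the simplex algorithm, *in* "Proc. 43rd ACM Symposium on Theory of Computing" (2011) 283–292.

[FHZ2] O. Friedmann, T. D. Hansen and U. Zwick, Random-Facet and Random-Bland require subexponential time even for shortest paths, arXiv:1410.7530 (2014).

[Fri] O. Friedmann, A subexponential lower bound for Zadeh's pivoting rule for solving linear programs and games, *in* "Proc. 15th Conference on Integer Programming and Combinatorial Optimization" (2011) 192–206.

[GMR] B. Gärtner, W. D. Morris and L. Rüst, Unique sink orientations of grids, *Algorithmica* **51** (2008) 200–235.

[GoP] J. E. Goodman and R. Pollack, Upper bounds for configurations and polytopes in $R^d$, *Discrete Comput. Geom.* **1** (1986) 219–227.

[HaZ] T. D. Hansen and U. Zwick, An improved version of the Random-Facet pivoting rule for the simplex algorithm, *in* "Proc. 47th ACM Symposium on Theory of Computing" (2015) 209–218.

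[Heg] T. Hegedűs, Generalized teaching dimensions and the query complexity of learning, *in* "Proc. 8th Conference on Computational Learning Theory" (1995) 108–117.

[KaK] G. Kalai and D. J. Kleitman, A quasi-polynomial bound for the diameter of graphs of polyhedra, *Bull. Amer. Math. Soc.* **26** (1992) 315–316.

[Kal] G. Kalai, A subexponential randomized simplex algorithm, *in* "Proc. 24th ACM Symposium on Theory of Computing" (1992) 475–482.

[KNY] I. Komargodski, M. Naor and E. Yogev, White-box vs. black-box complexity of search problems: Ramsey and graph property testing, *J. ACM* **66** (2019), Article 34.

[Lit] N. Littlestone, Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm, *Machine Learning* **2** (1988) 285–318.

[LTF] Y. Li, J. Tang and C. Fang, Strongly polynomial linear programming in $O(nm^2+m^{50})$ operations, arXiv:2612.15390 (2026).

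[MSW] J. Matoušek, M. Sharir and E. Welzl, A subexponential bound for linear programming, *Algorithmica* **16** (1996) 498–516.

[PoR] R. Pollack and M.-F. Roy, On the number of cells defined by a set of polynomials, *C. R. Acad. Sci. Paris* **316** (1993) 573–577.

[Sha] L. S. Shapley, Stochastic games, *Proc. Nat. Acad. Sci. USA* **39** (1953) 1095–1100.

[StW] A. Stickney and L. Watson, Digraph models of Bard-type algorithms for the linear complementarity problem, *Math. Oper. Res.* **3** (1978) 322–333.

[SzW] T. Szabó and E. Welzl, Unique sink orientations of cubes, *in* "Proc. 42nd IEEE Symposium on Foundations of Computer Science" (2001) 547–555.

[War] H. E. Warren, Lower bounds for approximation by nonlinear manifolds, *Trans. Amer. Math. Soc.* **133** (1968) 167–178.
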